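\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,cite,tabularx}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\agr}{\operatorname{agr}}
\allowdisplaybreaks

\begin{document}

\title{Zero-Error Group Testing on Exponentially Split Cluster Formation Trees with Several Patient Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace*{-1.5cm}

\begin{abstract}
We study zero-error non-adaptive group testing in the graph infection spread model of Arasli and Ulukus. For exponentially split cluster formation trees with $n$ individuals and one patient zero, they showed that $O(\log_2 n)$ tests suffice. We prove that this scaling fails, for every test design, once there is a second patient zero. With two patient zeros, the minimum number of tests is
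\[
\left(\frac14+o(1)\right)\frac{(\log_2 n)^2}{\log_2\log_2 n}.
\]
For every fixed number $k\geq2$ of patient zeros, it is $\Theta\left((\log_2 n)^2/\log_2\log_2 n\right)$, although $2k\log_2 n$ adaptive tests suffice. For $2\leq k\leq n^{1/10}$, we prove a converse of order $k^2(\log_2 n)^2/\log_2(k\log_2 n)$. In these results all patient zeros share one cluster formation. If each has its own formation in the tree, the minimum becomes $\Theta\left((\log_2 n)^k\right)$ for fixed $k$.
\end{abstract}

\section{Introduction}
Group testing, which goes back to Dorfman \cite{dorfman}, identifies the infected members of a population by testing pools of samples. A pool is positive exactly when it contains an infected sample. An adaptive algorithm chooses each pool after seeing the earlier results, while a non-adaptive algorithm fixes all pools in advance. For at most $k$ infections among $n$ individuals, zero-error non-adaptive testing is governed by separable and disjunct matrices \cite{kautz}. Here $O(k^2\log n)$ tests suffice, and $\Omega(k^2\log n/\log k)$ tests are necessary for $2\leq k\leq\sqrt n$ \cite{dyachkov,ruszinko,furedi}; see \cite{duhwang,survey} for surveys. All logarithms in this paper are to base 2.

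A more recent line of work uses knowledge of which infected sets can occur. \cite{community} considers populations divided into families, and \cite{nikpey} considers correlations created by a graph with random edges. \cite{gonen,debonis} allow an arbitrary collection $E$ of possible infected sets. The general bound of \cite{gonen} is $O(d\log|E|)$ tests for sets of size at most $d$, which does not improve on individual testing when the sets can be as large as the population. \cite{li} considers infections spreading from several sources on a contact graph, and gives a counting converse for recovery with small error. \cite{price,cheraghchi} use a separate group of tests for each level of a binary tree, in order to decode quickly in the classical model.

The closest work to ours is that of Arasli and Ulukus \cite{arasli}. There, a random connection graph partitions the population into clusters, and the cluster of a single patient zero is infected. Their main case study is the \emph{exponentially split cluster formation tree}, in which the partition is an unknown level of a complete binary tree. For a tree with $f=\log n+1$ levels, \cite{arasli} gives a converse of $f$ tests and an achievable bound of $4f/3$ tests for zero-error non-adaptive identification. Thus, not knowing the level costs only a constant factor. Our goal is to determine how far this conclusion extends when the infection enters the population at more than one point.

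We keep the model of \cite{arasli} and allow $k$ patient zeros. If the level were known, a classical matrix with $O(k^2\log n)$ rows would suffice. Using one such matrix for every level takes $O(k^2\log^2n)$ tests. For fixed $k\geq2$, the best bounds that we know how to obtain from earlier work are therefore $\Omega(\log n)$ and $O(\log^2n)$. The question is how much the levels can share their tests.

Our main contributions, all for zero-error non-adaptive testing on exponentially split trees, are as follows. For two patient zeros, we prove that the minimum number of tests is $(1/4+o(1))\log^2n/\log\log n$ (Theorems~\ref{thm:conv2} and~\ref{thm:ach2}). For every fixed $k\geq2$, we prove that it is of order $\log^2n/\log\log n$ (Theorems~\ref{thm:convk} and~\ref{thm:achk}). Hence sharing tests between levels saves a factor of order $\log n$ for one patient zero, but a factor of order exactly $\log\log n$ for any larger fixed number. For $2\leq k\leq n^{1/10}$, our converse shows that testing each level separately is within a factor $O(\log(k\log n))$ of optimal. Finally, if the $k$ infected clusters may lie at different levels, we show that the minimum is of order $\log^kn$ for fixed $k$ (Theorem~\ref{thm:sep}).

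Several of our ideas have precedents. The converse for growing $k$ ends with the ``own subset'' argument for cover-free families \cite{eff,ruszinko,furedi}. The principle that one code can meet many pairwise separation requirements for the price of one is due to Gargano, K\"orner and Vaccaro \cite{gkv}. Their theorem keeps the number of requirements fixed, whereas we need it to grow almost as fast as the message length, so we give a direct construction. For general $k$, we adapt the lexicographic orders used to construct scrambling families of permutations \cite{spencer}; such orders also appear in cascaded group testing \cite{cascaded}.

\section{System Model}\label{sec:model}
There are $n=2^h$ individuals, labeled by the strings in $\{0,1\}^h$. A \emph{node} of \emph{depth} $j$ is a string $v\in\{0,1\}^j$, where $0\leq j\leq h$. Its \emph{cluster} $\cl v$ is the set of individuals whose labels begin with $v$. The clusters of depth $j$ form the cluster formation $F_{j+1}$, and $\mathcal F=\{F_1,\dots,F_{h+1}\}$ is the exponentially split cluster formation tree with $f=h+1$ levels. In \cite{arasli}, a bottom level cluster may contain $\delta$ individuals. They always have the same status, so the minimum number of tests does not depend on $\delta$, and we take $\delta=1$. We write $[N]=\{1,\dots,N\}$.

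\begin{table}[h]
\caption{Nomenclature.}
\centering
\begin{tabularx}{\textwidth}{|c|X|}
\hline
\multicolumn{2}{|c|}{\textbf{System}}\\
\hline
$n=2^h$ & number of individuals\\
$k$ & number of patient zeros\\
$\cl v$, $\bar v$ & cluster of the node $v$, and sibling of $v$\\
$\mathcal P_k$ & collection of possible infected sets\\
\hline
\multicolumn{2}{|c|}{\textbf{Algorithm}}\\
\hline
$T_k(h)$ & minimum number of zero-error non-adaptive tests\\
$y(S)$ & set of positive tests when $S$ is infected\\
$D(v)$ & set of tests that meet $\cl v$ and miss $\cl{\bar v}$\\
$\rho_j(t)$ & fraction of the clusters of depth $j$ that test $t$ meets\\
\hline
\end{tabularx}
\end{table}

A formation $F$ is drawn from $\mathcal F$, with every formation having positive probability. Independently, $k$ patient zeros are drawn uniformly with replacement. Every cluster of $F$ that contains a patient zero is infected. The possible infected sets are therefore
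\begin{align}
\mathcal P_k=\Big\{\bigcup_{v\in V}\cl v \;:\; V\subseteq\{0,1\}^j,\ 1\leq|V|\leq k,\ 0\leq j\leq h\Big\}.
\end{align}

A \emph{design} is a list of $T$ tests, each of which is an arbitrary set of individuals. For a set $S$ of individuals, $y(S)\subseteq[T]$ denotes the set of tests that meet $S$, and we abbreviate $y(\cl v)$ to $y(v)$. The design is \emph{$(\mathcal F,k)$-separable} if $y$ is injective on $\mathcal P_k$. This is exactly the condition for identifying the status of every individual with zero error. For $k=1$, it is the $\mathcal F$-separability of \cite{arasli} with sampling at the bottom level. Let $T_k(h)$ be the minimum number of tests in such a design.

Clearly, $T_k(h)$ is non-decreasing in $k$. It is also non-decreasing in $h$: deleting the last bit of every label in every test does not change $y(v)$ for any remaining node $v$.

We say that a design is \emph{$k$-disjunct at depth $j$} if
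\begin{align}\label{eq:disjunct}
y(w)\not\subseteq\bigcup_{v\in V}y(v)
\end{align}
whenever $V\subseteq\{0,1\}^j$, $1\leq|V|\leq k$, and $w\in\{0,1\}^j\setminus V$. The usual relation between separable and disjunct matrices \cite{kautz,duhwang} carries over.

\begin{lemma}\label{lem:disjunct}
A design that is $k$-disjunct at every depth $j\in[h]$ is $(\mathcal F,k)$-separable. An $(\mathcal F,k)$-separable design is $(k-1)$-disjunct at every depth.
\end{lemma}

\begin{Proof}
Let $S\neq S'$ be members of $\mathcal P_k$ arising at depths $j\geq j'$, respectively. Then $j\geq1$, and both sets are unions of clusters of depth $j$. Let $V$ and $V'$ be the corresponding sets of nodes, so that $|V|\leq k$. If there is a node $w\in V'\setminus V$, then \eqref{eq:disjunct} gives a test that meets $S'$ and misses $S$. Otherwise $V'\subsetneq V$, so $|V'|\leq k$ and the same argument applies with the roles exchanged. For the second statement, compare the infected sets given by $V$ and $V\cup\{w\}$.
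\end{Proof}

We use the standard fact that, for $N\geq2$ items, there are $O(k^2\log N)$ pools such that every item lies in a pool avoiding any prescribed set of at most $k$ other items \cite{duhwang}. Take the nodes of depth $j$ as the items, and replace each pool by the union of the clusters of its nodes. We call the result a \emph{classical $k$-disjunct design at depth $j$}. Using one at every depth gives the baseline
\begin{align}\label{eq:baseline}
T_k(h)=O(k^2h^2).
\end{align}

Finally, for a node $w$ of positive depth, let $\bar w$ be $w$ with its last bit flipped, and let $D(w)=y(w)\setminus y(\bar w)$. Let $\rho_j(t)$ be the fraction of the nodes $v$ of depth $j$ with $t\in y(v)$. A test that meets a cluster meets one or both of its halves. Hence, for a uniformly random node $w$ of depth $j\geq1$,
\begin{align}\label{eq:rho}
\mathbb P\big(t\in D(w)\big)=\rho_{j-1}(t)-\rho_j(t),\qquad \tfrac12\rho_{j-1}(t)\leq\rho_j(t)\leq\rho_{j-1}(t).
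\end{align}

\section{Motivating Example}
Consider the $2h$ tests $\{x:x_i=\beta\}$, where $i\in[h]$ and $\beta\in\{0,1\}$. If a single cluster $\cl v$ is infected, then for $i\leq|v|$ only the test with $\beta=v_i$ is positive, and for $i>|v|$ both tests are positive. Thus, these tests are $(\mathcal F,1)$-separable.

Now take $h=3$ and two patient zeros. The infected sets $\{000,111\}$ and $\{001,110\}$ both make every test positive. The last two tests reveal that one infected label ends in 0 and the other ends in 1, but not which is which. To avoid this, the tests that separate the two children of a node must also identify that node. This observation is the basis of our converse.

It may seem that identifying one of $q$ nodes should cost $\log q$ new tests at every depth. To see why fewer can suffice, index $q+2L$ tests by the integers from $1-L$ to $q+L$. For a \emph{key} $\mu\in[q]$ and $0\leq\alpha\leq L$, let
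\begin{align}
Y(\mu,\alpha)=\{\mu-\alpha,\dots,\mu+\alpha\}.
\end{align}
Think of $\mu$ as the name of an ancestor, and of $Y(\mu,\alpha)$ as a set of positive tests that shrinks as we descend below that ancestor. Any other interval of the same length misses an endpoint of $Y(\mu,\alpha)$. Therefore,
\begin{align}\label{eq:key}
Y(\mu,\alpha)\not\subseteq Y(\mu,\alpha-1)\cup Y(\mu',\alpha)\qquad\text{for all }\mu'\neq\mu\text{ and }\alpha\in[L].
\end{align}
With $q=L$, each of $L$ steps identifies $\log L$ bits, at a cost of only three tests per step. This is the source of the $\log\log n$ saving. In the next section, we reduce the cost to $1+o(1)$ tests per step for every $\log L$ bits of a long key, and fit the resulting sets to the tree.

\section{Proposed Algorithm and Analysis}
In this section, we consider two patient zeros. We begin with the converse.

\begin{theorem}\label{thm:conv2}
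For every $h\geq1$,
\begin{align}
T_2(h)\geq\frac{h(h-1)}{4\log(eh)}.
\end{align}
\end{theorem}

\begin{Proof}
Fix an $(\mathcal F,2)$-separable design with $T$ tests, and a depth $j<h$. We first show that the pair $(D(u0),D(u1))$ determines the node $u\in\{0,1\}^j$. Suppose that $u\neq v$ have the same pair. We have
\begin{align}
y(u)=y(u0)\cup D(u1),\qquad y(v)=y(v1)\cup D(v0).
\end{align}
Also, $D(u1)=D(v1)\subseteq y(v1)$ and $D(v0)=D(u0)\subseteq y(u0)$. Hence $y(u0)\cup y(v1)=y(u)\cup y(v)$. The distinct sets $\cl{u0}\cup\cl{v1}$ and $\cl u\cup\cl v$ in $\mathcal P_2$ then have the same results, a contradiction.

Next, let $U$ be uniform on $\{0,1\}^j$. Let $Z_t$ record whether test $t$ lies in $D(U0)$, in $D(U1)$, or in neither. The first two cases are disjoint, and by \eqref{eq:rho} their total probability is
\begin{align}
p_{t,j}=2\big(\rho_j(t)-\rho_{j+1}(t)\big).
\end{align}
Put $\psi(p)=p\log(2e/p)$, with $\psi(0)=0$. The binary entropy of $p$ is at most $p\log(e/p)$, so $H(Z_t)\leq\psi(p_{t,j})$. Since $Z_1,\dots,Z_T$ determine $U$,
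\begin{align}\label{eq:entropy}
j=H(U)\leq\sum_{t=1}^T\psi(p_{t,j}).
\end{align}

For each $t$, the sum $\sum_{j=0}^{h-1}p_{t,j}$ telescopes and is at most 2. The function $\psi$ is concave and increasing on $[0,2]$. Thus,
\begin{align}
\sum_{j=0}^{h-1}\psi(p_{t,j})\leq h\,\psi(2/h)=2\log(eh).
\end{align}
Summing \eqref{eq:entropy} over $j$ gives $h(h-1)/2\leq2T\log(eh)$, as required.
\end{Proof}

The proof indicates what a matching design should do. Each test in $D(u0)\cup D(u1)$ should carry about $\log h$ bits of $u$, and the two sets should carry different parts of $u$. We achieve this by giving each of the two sets a key that is half as long as $u$.

\begin{theorem}\label{thm:ach2}
As $h\to\infty$,
\begin{align}
T_2(h)\leq\left(1+O\left(\frac{\log\log h}{\log h}\right)\right)\frac{h^2}{4\log h}.
\end{align}
Consequently, $T_2(h)=(1/4+o(1))\log^2n/\log\log n$.
\end{theorem}

\begin{Proof}
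Let $s=\lceil\log^2h\rceil$, let $q$ be the largest power of 2 not exceeding $h/s^4$, and set
\begin{align}
L=sq,\qquad r=s^2+2s,\qquad \ell=s^2L\leq h/s.
\end{align}
We assume that $h$ is large enough that $q\geq r$. Divide the $h$ coordinates of a label into consecutive \emph{blocks} of length $\ell$, the last of which may be shorter. The design has three kinds of tests.

\emph{Prefix tests.} We use a classical 2-disjunct design at every positive depth divisible by $s$. This takes $O(h^2/s)$ tests. At such a depth $j$, the results for a set $S$ are those of the classical pools for the set $V_j(S)$ of length $j$ prefixes of members of $S$. As in Lemma~\ref{lem:disjunct}, if $|V_j(S)|\leq2$ and $S'$ has the same results as $S$, then $V_j(S')=V_j(S)$.

\emph{Local tests.} For all coordinates $i\leq i'$ in the same block and all bits $\beta,\beta'$, we use the test $\{x:x_i=\beta,\ x_{i'}=\beta'\}$. This takes at most $4h\ell=O(h^2/s)$ tests. They determine the projection of any $S\in\mathcal P_2$ onto the coordinates of any block. Indeed, this projection is a union of two subcubes, possibly equal. A string $z$ outside it disagrees with a fixed coordinate $i$ of the first subcube and with a fixed coordinate $i'$ of the second. The test $\{x:x_i=z_i,\ x_{i'}=z_{i'}\}$ then misses $S$, but meets every set whose projection contains $z$.

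\emph{Pairing tests.} Consider a block that is preceded by $j_0>0$ coordinates, and let
\begin{align}
M=\left\lceil\frac{j_0}{2\log q}\right\rceil.
\end{align}
Identify $[q]^M$ with the field of order $q^M$, and choose distinct elements $\lambda_1,\dots,\lambda_r$ of this field. Since $q^{2M}\geq2^{j_0}$, we can map the strings $u\in\{0,1\}^{j_0}$ injectively to pairs $(u',u'')$ of field elements. Define the keys
\begin{align}\label{eq:hash}
\mu_\tau(u)=u'+\lambda_\tau u'',\qquad\tau\in[r].
\end{align}
If $u\neq v$, then $\mu_\tau(u)=\mu_\tau(v)$ for at most one $\tau$.

Lemma~\ref{lem:chains} in the Appendix gives a set $\Omega$ of size at most $(M+L)(L+q)$, and subsets $Y(\mu,\alpha)\subseteq\Omega$ for $\mu\in[q]^M$ and $0\leq\alpha\leq L$, which increase with $\alpha$ and satisfy \eqref{eq:key}. Lemma~\ref{lem:counters} gives counters $c_1(a),\dots,c_r(a)\in\{0,\dots,L\}$ for the strings $a$ of length at most $\ell$, with
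\begin{align}\label{eq:max}
c_\tau(a)=\max\{c_\tau(a0),c_\tau(a1)\}.
\end{align}
For each $\tau\in[r]$, we use a group of tests indexed by $\Omega$. An individual whose first $j_0$ bits are $u$, and whose bits in the block are $a$, is placed in the tests $Y(\mu_\tau(u),c_\tau(a))$ of group $\tau$. Now let $a$ be any string no longer than the block. By \eqref{eq:max} and the monotonicity of $Y$, the tests of group $\tau$ that meet the cluster $\cl{ua}$ are exactly
\begin{align}\label{eq:noderesult}
Y\big(\mu_\tau(u),c_\tau(a)\big).
\end{align}

We now prove that the design is $(\mathcal F,2)$-separable. Suppose that
\begin{align}
S=\cl{w_1}\cup\cl{w_2},\qquad S'=\cl{w_1'}\cup\cl{w_2'}
\end{align}
are distinct and have the same results. Here $w_1,w_2$ have depth $j$, the nodes $w_1',w_2'$ have depth $j'\leq j$, and the two nodes of a pair may coincide. Necessarily $j\geq1$. Let $j_1$ be the largest multiple of $s$ that is strictly less than $j$.

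The prefix tests give $V_{j_1}(S')=V_{j_1}(S)$; this is trivial if $j_1=0$. If $j'<j_1$, then $S'$ is the union of the at most two clusters of depth $j_1$ that it meets, and we represent it in this way. We may therefore assume that $j_1\leq j'\leq j$. After renaming, $w_i$ and $w_i'$ have the same first $j_1$ bits, for $i=1,2$.

Let $j_0$ be the largest multiple of $\ell$ not exceeding $j_1$. Since $s$ divides $\ell$, we have $j\leq j_1+s\leq j_0+\ell$. Write
\begin{align}
w_1=ua,\qquad w_2=vb,\qquad w_1'=ua',\qquad w_2'=vb',\qquad |u|=|v|=j_0.
\end{align}
The local tests of the block following coordinate $j_0$ show that the strings of length $|a|$ extending $a'$ or $b'$ are exactly $a$ and $b$. If $u=v$, this gives $S=S'$. Hence $u\neq v$, and in particular $j_0>0$. Since $S\neq S'$, only two cases remain:
\begin{enumerate}
\item $j'=j$, $a\neq b$, and $(a',b')=(b,a)$.
\item $j'=j-1$, $a'=b'$, and $\{a,b\}=\{a'0,a'1\}$.
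\end{enumerate}

In both cases $a$ and $b$ are distinct, share their first $j_1-j_0$ bits, and have at most $s$ further bits. By Lemma~\ref{lem:counters}, $c_\tau(a)\neq c_\tau(b)$ for at least two values of $\tau$. By \eqref{eq:hash}, for one of these values the keys $\mu=\mu_\tau(u)$ and $\mu'=\mu_\tau(v)$ are distinct. By symmetry, assume that $\alpha=c_\tau(a)$ is larger than $\gamma=c_\tau(b)$. By \eqref{eq:noderesult}, the positive tests of group $\tau$ for $S$ are
\begin{align}\label{eq:Sresult}
Y(\mu,\alpha)\cup Y(\mu',\gamma).
\end{align}
In the first case, the positive tests for $S'$ are $Y(\mu,\gamma)\cup Y(\mu',\alpha)$. By \eqref{eq:key}, this set does not contain $Y(\mu,\alpha)$, so it differs from \eqref{eq:Sresult}. In the second case, $c_\tau(a')=\alpha$ by \eqref{eq:max}, so the positive tests for $S'$ include $Y(\mu',\alpha)$. By \eqref{eq:key} with the keys exchanged, \eqref{eq:Sresult} does not contain $Y(\mu',\alpha)$. Both cases are contradictory, which proves separability.

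It remains to count the pairing tests. Since $r(L+q)=\ell(1+2/s)(1+1/s)$, their number is at most
\begin{align}
&\left(1+O\left(\frac1s\right)\right)\sum_{\substack{0<j_0<h\\ \ell\mid j_0}}\ell\left(\frac{j_0}{2\log q}+1+L\right)\\
&\qquad\leq\left(1+O\left(\frac1s\right)\right)\left(\frac{h(h+\ell)}{4\log q}+h(L+1)\right)
=\frac{h^2}{4\log q}+O\left(\frac{h^2}{s}\right).
\end{align}
The other two kinds of tests add $O(h^2/s)$. The bound follows from $s\geq\log^2h$ and $\log q=\log h-O(\log\log h)$. The last statement follows from Theorem~\ref{thm:conv2}.
\end{Proof}

\section{An Arbitrary Number of Patient Zeros}
Theorem~\ref{thm:conv2} applies to every $k\geq2$ by monotonicity. We first strengthen it to include the quadratic dependence on $k$ that is familiar from the classical model.

\begin{theorem}\label{thm:convk}
For all sufficiently large $h$ and all $2\leq k\leq n^{1/10}$,
\begin{align}
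T_k(h)\geq\frac{k^2h^2}{1600\log(kh)}.
\end{align}
\end{theorem}

\begin{Proof}
For $k=2,3$, the bound follows from Theorem~\ref{thm:conv2}. Let $k\geq4$, and put $\kappa=\lfloor(k-2)/2\rfloor\geq k/5$. Fix an $(\mathcal F,k)$-separable design with $T$ tests.

First, we find a depth at which the sets $D(w)$ are small after discarding the tests that meet $\kappa$ fixed clusters. For independent uniform nodes $w,v_1,\dots,v_\kappa$ of depth $j\geq1$, let
\begin{align}
R(w)=D(w)\setminus\big(y(v_1)\cup\dots\cup y(v_\kappa)\big).
\end{align}
By \eqref{eq:rho},
\begin{align}
\mathbb E|R(w)|=\sum_{t=1}^T\big(\rho_{j-1}(t)-\rho_j(t)\big)\big(1-\rho_j(t)\big)^\kappa
\leq\sum_{t=1}^T\int_{\rho_j(t)}^{\rho_{j-1}(t)}\left(1-\frac x2\right)^\kappa dx.
\end{align}
The sum of these expectations over $j\in[h]$ is at most $T\int_0^1(1-x/2)^\kappa dx\leq2T/\kappa$. Thus, we can fix a depth $j>h/2$ and nodes $v_1,\dots,v_\kappa$ for which the average of $|R(w)|$ over $w$ is at most $4T/(\kappa h)$. By Markov's inequality, at least $2^{j-1}-\kappa\geq\sqrt n/4$ nodes $w\notin\{v_1,\dots,v_\kappa\}$ satisfy $|R(w)|\leq8T/(\kappa h)$.

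Second, for each such $w$, split $R(w)$ into $\kappa$ possibly empty parts of size at most
\begin{align}
b=\left\lceil\frac{8T}{\kappa^2h}\right\rceil.
\end{align}
Suppose that every part is contained in $y(w')$ for some node $w'\neq w$ of depth $j$. These nodes, together with $\bar w$ and $v_1,\dots,v_\kappa$, are at most $2\kappa+1\leq k-1$ nodes whose results cover $y(w)$. This contradicts Lemma~\ref{lem:disjunct}. Hence some part is contained in $y(w)$ and in no other $y(w')$ at this depth. Different nodes $w$ give different parts of this kind. Since $1\leq b\leq T$ for $h\geq8$,
\begin{align}
\frac{\sqrt n}{4}\leq\sum_{i=0}^b\binom Ti\leq\left(\frac{eT}{b}\right)^b\leq(k^2h)^b.
\end{align}

Finally, $\log(k^2h)\leq h/5+\log h$. For large $h$, we therefore have
\begin{align}
\frac{8T}{\kappa^2h}\log(k^2h)\geq(b-1)\log(k^2h)\geq\frac h2-2-\frac h5-\log h\geq\frac h4.
\end{align}
The theorem follows from $\kappa\geq k/5$ and $\log(k^2h)\leq2\log(kh)$.
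\end{Proof}

Next, we show that the order of this converse is achievable for every fixed $k$. Property \eqref{eq:key} protects against only one other cluster, so we need a different construction. We give each individual an integer score, and test all individuals above each threshold. The results reveal the largest score in the infected set.

\begin{theorem}\label{thm:achk}
There is an absolute constant $C$ such that, for all $k\geq2$ and $h\geq4$,
\begin{align}
T_k(h)\leq Ck\,16^k\,\frac{h^2}{\log h}.
\end{align}
Consequently, $T_k(h)=\Theta(\log^2n/\log\log n)$ for every fixed $k\geq2$.
\end{theorem}

\begin{Proof}
Let $B=\lfloor\frac12\log h\rfloor$ and $\ell=\lceil h/B\rceil$, so that $2^B\leq\sqrt h\leq\ell$. By monotonicity, it suffices to construct a design for labels of length $B\ell$. Write a label as $x=x^1x^2\cdots x^B$, where each block has length $\ell$. For each $\sigma\in[B]$, we construct tests that are $k$-disjunct at all depths $j$ with $(\sigma-1)\ell<j\leq\sigma\ell$.

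Choose a string $z\in\{0,1\}^\ell$ and functions $\phi_1,\dots,\phi_{\sigma-1}:\{0,1\}^\ell\to\{0,1\}$, independently and uniformly. For a string $a$ of length at most $\ell$, let $\agr(a)$ be the number of positions $p\leq|a|$ with $a_p=z_p$. Define the score
\begin{align}
g(x)=\sum_{\nu=1}^{\sigma-1}2^{\nu-1}\phi_\nu(x^\nu)+\agr(x^\sigma)\in\{0,\dots,2\ell\},
\end{align}
and use the $2\ell$ tests $\{x:g(x)\geq\theta\}$ for $\theta\in[2\ell]$. A node at one of the depths under consideration has the form $w=w^1\cdots w^{\sigma-1}a$ with $1\leq|a|\leq\ell$. The largest score in its cluster is
\begin{align}\label{eq:score}
g^*(w)=\sum_{\nu=1}^{\sigma-1}2^{\nu-1}\phi_\nu(w^\nu)+\agr(a)+\ell-|a|.
\end{align}

Let $v_i=v_i^1\cdots v_i^{\sigma-1}b_i$, for $i\in[k]$, be nodes of the same depth as $w$ and different from $w$; repetitions are allowed. If $g^*(w)>g^*(v_i)$ for all $i$, then the test with $\theta=g^*(w)$ meets $\cl w$ and misses every $\cl{v_i}$. We claim that these inequalities follow from the following two conditions, imposed for every $i$:
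\begin{enumerate}
\item If $v_i^\nu\neq w^\nu$ for some $\nu<\sigma$, and $\nu_i$ is the largest such index, then $\phi_{\nu_i}(w^{\nu_i})=1$ and $\phi_{\nu_i}(v_i^{\nu_i})=0$.
\item If $b_i\neq a$, then $\agr(a)>\agr(b_i)$.
\end{enumerate}
Indeed, when $\nu_i$ exists, the sum in \eqref{eq:score} is larger for $w$ than for $v_i$, by at least $2^{\nu_i-1}-\sum_{\nu<\nu_i}2^{\nu-1}=1$. Otherwise the two sums are equal. Likewise, the remaining terms are larger for $w$ if $b_i\neq a$, and equal otherwise. Since $v_i\neq w$, at least one of the two comparisons is strict.

We now bound the probability of these conditions. The first condition prescribes at most $2k$ values of the functions $\phi_\nu$. The prescriptions are consistent, because $\phi_\nu$ is required to be 1 only at $w^\nu$, and 0 only at other strings. Thus, the first condition holds for all $i$ with probability at least $4^{-k}$.

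For the second condition, let $\xi_p=1$ if $z_p=a_p$, and $\xi_p=-1$ otherwise. Then $\agr(a)-\agr(b_i)$ is the sum of the $\xi_p$ over the positions where $a$ and $b_i$ differ. A non-empty sum of independent uniform signs is symmetric and vanishes with probability at most $1/2$, so it is positive with probability at least $1/4$. These events are increasing in $\xi$. Harris' inequality \cite{harris} states that, for increasing events of independent bits, the probability of the intersection is at least the product of the probabilities. Hence the second condition holds for all $i$ with probability at least $4^{-k}$. By independence, both conditions hold with probability at least $16^{-k}$.

The essential point is that the conditions involve only a few blocks of each node. They are determined by $a$, the strings $b_i$, and the triples $(\nu_i,w^{\nu_i},v_i^{\nu_i})$ that exist. There are at most $2^{2\ell}$ choices of $a$, including its length. Given $a$, there are at most $2^\ell$ choices of each $b_i$, and at most $B2^{2\ell}\leq2^{3\ell}$ choices of each triple or its absence. So there are at most $2^{(4k+2)\ell}\leq2^{6k\ell}$ different sets of conditions.

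Take $d=6k\ell\,16^k$ independent scores. The probability that some set of conditions fails for all of them is at most
\begin{align}
2^{6k\ell}\left(1-16^{-k}\right)^d\leq(2/e)^{6k\ell}<1.
\end{align}
Hence a suitable choice of $d$ scores exists for each $\sigma$. By Lemma~\ref{lem:disjunct}, the combined design is $(\mathcal F,k)$-separable. Its number of tests is
\begin{align}
B\cdot d\cdot2\ell=12k\,16^kB\ell^2=O\left(k\,16^k\frac{h^2}{\log h}\right).
\end{align}
The last statement follows from Theorem~\ref{thm:convk}.
\end{Proof}

\paragraph{Separate cluster formations:} So far, all patient zeros spread the infection through the same connection graph. If they arrive at different times, each may instead see an independent formation from $\mathcal F$. The infected set is then any non-empty union of at most $k$ clusters, of arbitrary depths. Let $\widetilde T_k(h)$ be the minimum number of zero-error non-adaptive tests in this case. The power of $\log n$ now grows with $k$.

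\begin{theorem}\label{thm:sep}
For $1\leq k\leq h$,
\begin{align}
\binom hk\leq\widetilde T_k(h)\leq2^k\binom hk.
\end{align}
\end{theorem}

\begin{Proof}
For the converse, let $x$ be an individual with prefixes $w_1,\dots,w_h$, where $w_j$ has length $j$. Let $J\subseteq[h]$ have size $k$ and largest element $j^*$. Consider
\begin{align}
S=\bigcup_{j\in J}\cl{\bar w_j},\qquad S'=S\cup\cl{w_{j^*}}.
\end{align}
These sets are distinct. Both are unions of $k$ clusters, since $w_{j^*}$ and its sibling merge into their parent. Therefore, some test $t$ meets $\cl{w_{j^*}}$ and misses $S$, which implies that $t\in D(w_j)$ for all $j\in J$. Writing $G_t$ for the number of $j\in[h]$ with $t\in D(w_j)$, we obtain
\begin{align}\label{eq:G}
\binom hk\leq\sum_{t=1}^T\binom{G_t}{k}.
\end{align}

Now choose $x$ uniformly and reveal its bits in order. The count $G_t$ can increase only at a node exactly one of whose children is met by test $t$. At each such node, with probability $1/2$ the path enters the other child, after which the count cannot increase again. Thus, $\mathbb P(G_t\geq i)\leq2^{-i}$, and
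\begin{align}
\mathbb E\binom{G_t}{k}=\sum_{i\geq k}\binom{i-1}{k-1}\mathbb P(G_t\geq i)\leq\sum_{i\geq k}\binom{i-1}{k-1}2^{-i}=1.
\end{align}
Taking expectations in \eqref{eq:G} proves the converse.

For achievability, use all tests obtained by fixing the values of $k$ coordinates. An uninfected individual $x$ disagrees with the node of each infected cluster in some coordinate. Choose $k$ coordinates that include one such coordinate for each cluster, and fix them to their values in $x$. This gives a negative test containing $x$. Hence the uninfected individuals are exactly those that lie in a negative test.
\end{Proof}

\paragraph{Comparison:} We return to a common formation. The converse of \cite[Theorem~3]{arasli} is based on the logarithm of the number of possible infected sets, and on the length of a longest chain of such sets. For $k$ patient zeros, both are $O(kh)$, since $|\mathcal P_k|\leq(h+1)n^k$ and the members of $\mathcal P_k$ have at most $k(h+1)$ different sizes. These two arguments give the right order for $k=1$. For every fixed $k\geq2$, they fall short by a factor of order $\log n/\log\log n$.

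The same factor separates adaptive from non-adaptive testing. An adaptive algorithm can descend from the root, testing both children of every positive node. It stops at depth $j$ if $j=h$ or if more than $k$ nodes of depth $j+1$ are positive. In either case the realized formation has depth at most $j$, so the infected set is the union of the positive clusters of depth $j$. This takes at most $2kh$ tests. In the classical model with a fixed number of infections, by contrast, adaptivity saves only a constant factor.

\section{Conclusions}
We determined the order of the minimum number of zero-error non-adaptive tests on exponentially split cluster formation trees for every fixed number $k\geq2$ of patient zeros. With a common formation, the order is $\log^2n/\log\log n$, and the leading constant for $k=2$ is $1/4$. With separate formations, the order is $\log^kn$. The logarithmic bound of \cite{arasli} is thus specific to one patient zero. Its broader message survives: for fixed $k$, a polylogarithmic number of tests suffices even though the infected set may be the whole population.

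Our constructions improve on the baseline \eqref{eq:baseline} only for very large $n$, and we make no claim about practical population sizes. We have not determined the leading constant for $k\geq3$. For fixed $k$, our bounds place the coefficient of $\log^2n/\log\log n$ between $\Omega(k^2)$ and $O(k16^k)$. Closing this gap, and treating unbalanced cluster formation trees with several patient zeros, are left open.

\section{Appendix}
\begin{lemma}\label{lem:chains}
For all positive integers $q,M,L$, there are a set $\Omega$ with $|\Omega|\leq(M+L)(L+q)$ and subsets
\begin{align}
Y(\mu,0)\subseteq Y(\mu,1)\subseteq\dots\subseteq Y(\mu,L)\subseteq\Omega,\qquad\mu\in[q]^M,
\end{align}
such that $Y(\mu,\alpha)\not\subseteq Y(\mu,\alpha-1)\cup Y(\mu',\alpha)$ for all $\mu\neq\mu'$ and $\alpha\in[L]$.
\end{lemma}

\begin{Proof}
We read each sliding window of the key as the Lehmer code of a partial permutation. Write $\mu=(\mu[1],\dots,\mu[M])$, and set $\mu[i]=1$ for integers $i\notin[M]$. Let
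\begin{align}
P=\{1-L,\dots,M-1\},\qquad\Omega=P\times[L+q].
\end{align}
For $p\in P$ and $i=1,\dots,L$ in turn, let $\pi_p(\mu,i)$ be the $\mu[p+i]$-th smallest element of
\begin{align}
[L+q]\setminus\{\pi_p(\mu,1),\dots,\pi_p(\mu,i-1)\}.
\end{align}
This set has more than $q$ elements, so the choice is well defined. Put
\begin{align}
Y(\mu,\alpha)=\{(p,\pi_p(\mu,i)):p\in P,\ 1\leq i\leq\alpha\}.
\end{align}

Given $\mu\neq\mu'$ and $\alpha\in[L]$, let $i_0\in[M]$ be the first index at which the keys differ, and take $p=i_0-\alpha\in P$. In this window, the first $\alpha-1$ choices are the same for the two keys. The next choices are made from the same set with different ranks, so they are different. Therefore, $(p,\pi_p(\mu,\alpha))$ belongs to $Y(\mu,\alpha)$, but to neither $Y(\mu,\alpha-1)$ nor $Y(\mu',\alpha)$.
\end{Proof}

\begin{lemma}\label{lem:counters}
Let $s,L$ be positive integers, $r=s^2+2s$, and $\ell=s^2L$. There is a map $c=(c_1,\dots,c_r)$ from the binary strings of length at most $\ell$ to $\{0,\dots,L\}^r$ with the following properties:
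\begin{enumerate}
\item If $|a|<\ell$, then $c_\tau(a)=\max\{c_\tau(a0),c_\tau(a1)\}$ for every $\tau\in[r]$.
\item If $|a|<\ell$ is a multiple of $s$, and $z\neq z'$ have the same length, at most $s$, then $c(az)$ and $c(az')$ differ in at least two coordinates.
\end{enumerate}
\end{lemma}

\begin{Proof}
Assign $(L,\dots,L)$ to the empty string. We extend the definition $s$ bits at a time, maintaining the identity
\begin{align}
\sum_{\tau=1}^r\big(L-c_\tau(a)\big)=|a|.
\end{align}
Suppose that $c(a)$ is defined, where $|a|<\ell$ is a multiple of $s$. At most $|a|/L<s^2$ coordinates of $c(a)$ are zero. We can therefore choose $2s$ distinct coordinates $\tau(i,\beta)$, for $i\in[s]$ and $\beta\in\{0,1\}$, at which $c(a)$ is positive. For a string $z$ of length at most $s$, obtain $c(az)$ from $c(a)$ by subtracting 1 from each of the coordinates $\tau(1,z_1),\dots,\tau(|z|,z_{|z|})$.

The two children of a string lower different coordinates by 1 and leave all others unchanged, which gives the first property. If $z_i\neq z_i'$, then $c(az)$ and $c(az')$ differ at both $\tau(i,0)$ and $\tau(i,1)$, which gives the second.
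\end{Proof}

\end{document}
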